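# Limits of Lifting in Approximate Koopman Certificates for Data-Driven Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate Koopman embedding lets data from a nonlinear plant be treated as noisy linear data, and a data-driven controller never evaluates the lifting. This paper asks how much noise an arbitrarily large lifting can remove. We consider continuous plants with $n$ states, fixed numbers of inputs and outputs, and box-constrained inputs on a horizon $L$. The answer depends on how the noise is certified. For the bound based on $\|A\|_2^l$, with $\|A\|_2^L$ bounded, a model whose forced response has order $O(n\log\log L)$ attains the certified level up to a constant. For any noise bound valid on all horizons, order $O(n\log L)$ attains it up to a factor $O(\sqrt n\log^2L)$. The exponent $1/2$ is sharp. We construct controllable plants whose bound based on $\|CA^l\|_2$ is smaller, by a factor of order $\sqrt n$, than the error of every model of forced order $O(n)$. Only logarithms are lost against order $O(n\log n)$.

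## I. Introduction

### A. Motivation and Background

Predictive controllers built on Willems' fundamental lemma [1] replace a linear model by recorded trajectories, and they tolerate small bounded output noise [2]. Koopman liftings [3] carry this approach over to nonlinear plants. When the embedding is exact, the trajectories can be used without knowing the lifting [4].

Taghieh and Park [5] treat approximate embeddings. They convert the residual of a lifted model $(A,B,C,D)$ into an output noise level in two ways, through $\|C\|_2\|A\|_2^l$ and through the smaller $\|CA^l\|_2$. Their stability argument then passes to a minimal realization of the lifted transfer function. Its order $n_{\rm eff}$ is bounded there by the lifting dimension $n_z$, which in turn sets the required horizon and order of excitation.

Since the lifting appears only in the analysis, it may be chosen as large and as irregular as one likes. This raises a question: *how much lower a noise level can be certified when $n_{\rm eff}$ is allowed to exceed the number of physical states by an arbitrary amount?*

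Recent work settles the exact case. Shang et al. [6] characterize the plants with exact embeddings. Heeg and Worthmann [7] show that, under a controllability condition, an exact embedding containing the state forces affine dynamics, and they identify sources of bias in inexact ones. Closest to our question, Bartzioka and Khosravi [8] bound the controllable dimension of a smooth exact continuous-time lifting by $n$, and point out that this can fail for approximate models. Linear model reduction [9], [10] gives bounds in terms of the Hankel singular values of the lifted model, but does not relate them to the dimension of the plant.

This paper gives a quantitative answer without differentiability of the plant or any regularity of the lifting. The contributions, for fixed input and output dimensions, are: (i) the first noise bound of [5] is attained up to a constant at order $O(n\log\log L)$ when $\|A\|_2^L$ is bounded (Theorem 4); (ii) every noise bound valid on all horizons is attained up to $O(\sqrt n\log^2L)$ at order $O(n\log L)$ (Theorem 5); (iii) the second noise bound of [5] can certify a gain of order $\sqrt n$ over all models of order $O(n)$ (Theorem 6).

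### B. Notation

The letter $c$ denotes positive absolute constants that may change between occurrences. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, and $\|\cdot\|_F$ is the Frobenius norm.

An *input history* is a sequence $v=(v_0,v_1,\dots)$ in $\mathbb R^m$, where $v_j$ is the input of *age* $j$ and $v_0$ is the most recent. The space $\mathcal V_t$ contains the histories supported on the ages $[0,t)$. The shift is $Sv=(0,v_0,v_1,\dots)$. We apply $S^{-s}$ only to histories that vanish at ages below $s$.

## II. Plant and Lifted Models

### A. Discrete-Time Dynamics

Consider
$$x_{k+1}=f(x_k,u_k),\qquad y_k=g(x_k,u_k),\tag{1}$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^p$ and $u_k\in\mathcal U=[-1,1]^m$. Initial states lie in a set $\mathcal X_0$ containing $0$, and the horizon is $L\ge2$.

**Assumption 1 (Admissible Operation).** The maps $f$ and $g$ are continuous, with $f(0,0)=0$ and $g(0,0)=0$. On the horizon considered, all trajectories from $\mathcal X_0$ with inputs in $\mathcal U$ stay in a compact set $\mathcal X$.

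### B. True and Certified Noise Levels

**Definition 1 (Lifted Model).** A lifted model $\mathcal M=(\Phi,A,B,C,D)$ consists of a map $\Phi:\mathcal X\to\mathbb R^{n_z}$ with $\Phi(0)=0$ and the nominal system
$$z_0=\Phi(x_0),\qquad z_{k+1}=Az_k+Bu_k,\qquad y_k^{\rm nom}=Cz_k+Du_k.$$
Its *forced order* $n_{\rm eff}$ is the order of a minimal realization of $h_j=CA^jB$. Its *noise level* $\nu_L(\mathcal M)$ is the supremum of $\|y_k-y_k^{\rm nom}\|_2$ over $k<L$, $x_0\in\mathcal X_0$ and inputs in $\mathcal U$. We allow $L=\infty$ here.

**Definition 2 (Approximate Koopman Embedding [5]).** The model is an approximate Koopman embedding if, along trajectories in $\mathcal X$,
$$\Phi(x_{k+1})=A\Phi(x_k)+Bu_k+e_k,\qquad y_k=C\Phi(x_k)+Du_k+\eta_k,$$
where $\|e_k\|_2\le\epsilon_A\|\Phi(x_k)\|_2+\epsilon_B\|u_k\|_2+c_0$ and $\|\eta_k\|_2\le\epsilon_C\|\Phi(x_k)\|_2$.

Let $\bar e$ and $\bar\eta$ be the suprema of these two bounds over $\mathcal X\times\mathcal U$. Unrolling the residuals gives $\nu_L\le\bar\epsilon^{\,\rm tight}\le\bar\epsilon$ [5, Lemmas 3 and 5], where
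$$\bar\epsilon=\|C\|_2\,\bar e\sum_{l=0}^{L-2}\|A\|_2^l+\bar\eta,\qquad
\bar\epsilon^{\,\rm tight}=\bar e\sum_{l=0}^{L-2}\|CA^l\|_2+\bar\eta.\tag{2}$$

**Remark 1 (Replacing the Forced Response).** Suppose $(\hat A,\hat B,\hat C)$ has order $d$ and
$$\Big\|\sum_{j=0}^{L-2}(h_j-\hat C\hat A^j\hat B)v_j\Big\|_2\le\delta\quad\text{for all }v_j\in\mathcal U.$$
Then the model with lifting $\operatorname{col}(\Phi,0)$ and matrices $\operatorname{diag}(A,\hat A)$, $\operatorname{col}(0,\hat B)$, $[C\ \ \hat C]$, $D$ has $n_{\rm eff}\le d$ and noise level at most $\nu_L(\mathcal M)+\delta$. For experiments that start at the equilibrium, the first block can be deleted, leaving an ordinary linear system of order $d$.

The free response admits no such reduction. The scalar plant $x_{k+1}=x_k/2$, $y_k=x_k+\dots+x_k^q$ on $[-1,1]$ has an exact embedding, but its free responses span $q$ dimensions when $L\ge q$.

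## III. Analysis of the Forced Response

### A. Antipodal Width: Definition and Low-Rank Structure

A plant with $n$ states must send some opposite input histories to the same state. An accurate linear model must respond weakly to those histories. This use of the Borsuk–Ulam theorem is standard for nonlinear widths [11], and a related comparison of histories with a common endpoint appears in [8, Prop. 2].

**Definition 3 (Antipodal Width).** A linear map $R$ from $\mathbb R^N$ to a Hilbert space has *$n$-width at most $\gamma$* if there is a continuous $\psi:[-1,1]^N\to\mathbb R^n$ such that $\psi(v)=\psi(-v)$ implies $\|Rv\|_2\le\gamma$.

**Lemma 1 (From Width to Rank).** *If $R$ has $n$-width at most $\gamma>0$, there is an orthogonal projection $P$ of rank at most $64n$ such that*
$$\|(I-P)RV\|_F^2\le13\gamma^2$$
*for every matrix $V$ whose $N$ rows have Euclidean norm at most one.*

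*Proof.* See Appendix I. ∎

### B. From Time Invariance to a Reduced Model

Singular vectors may be concentrated on a few ages, so that they use little of the input box. Combining their time shifts removes this concentration.

**Lemma 2 (Averaging over Shifts).** *Let $R$, defined on $\mathcal V_t$, have $n$-width at most $\gamma>0$. Let $R'$ be a linear map on the histories supported in a finite block of ages. Suppose that, for $\ell$ distinct values of $s$, the shift $S^{-s}$ maps these histories into $\mathcal V_t$ and $\|R'v\|_2\le\beta\|RS^{-s}v\|_2$. Then*
$$\sigma_{128n}(R')\le\beta\gamma\sqrt{26/\ell}.$$

*Proof.* Put $k=128n$ and assume $\sigma=\sigma_k(R')>0$. Let the columns of $U$ be the leading $k$ right singular vectors of $R'$. Form $V$ by placing the $\ell$ matrices $k^{-1/2}S^{-s}U$ side by side. Each row of $V$ is assembled from distinct rows of $U$, so its squared norm is at most $\|U\|_F^2/k=1$.

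Each $RS^{-s}U$ has $k$ singular values of size at least $\sigma/\beta$. The projection in Lemma 1 has rank at most $k/2$, so the Eckart–Young theorem gives
$$13\gamma^2\ge\|(I-P)RV\|_F^2\ge\ell\sigma^2/(2\beta^2).\qquad∎$$

The next step uses the abstract Adamyan–Arov–Krein theorem of Treil and Volberg [12]. Let $R,S_1,S_2$ be bounded operators between complex Hilbert spaces with $RS_1=S_2R$, $\|S_2\|\le1$ and $\|S_1v\|\ge\|v\|$ for all $v$. Then $R$ has norm at most $\sigma_{k+1}(R)$ on some closed $S_1$-invariant subspace of codimension at most $k$.

**Lemma 3 (Weighted Realization).** *Let $Rv=\sum_jA^jBv_j$ and $a\ge\|A\|_2$ with $a>0$. On $\mathcal V_T$ set $\|v\|_\omega^2=\sum_j\omega_j^2\|v_j\|_2^2$, for positive weights with $\omega_{j+1}\ge a\omega_j$. Suppose $\|Rv\|_2\le\|v\|_\omega$ on a subspace of codimension at most $k$. Then there is a real system of order at most $2k$ with*
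$$\Big\|Rv-\sum_j\hat C\hat A^j\hat Bv_j\Big\|_2\le\sqrt2\,\|v\|_\omega\quad\text{for all }v\in\mathcal V_T.$$

*Proof.* Extend the weights by $\omega_j=\Omega(2a)^j$ for $j\ge T$. For large $\Omega$, the condition $\omega_{j+1}\ge a\omega_j$ persists, and $R$ has norm at most one on the ages $j\ge T$. Thus $\sigma_{k+1}(R)\le\sqrt2$ on the weighted space of infinite histories.

Apply the quoted theorem to the complexification, with $S_1=S/a$ and $S_2=A/a$. The real vectors in the resulting subspace form a closed $S$-invariant subspace $\mathcal N$ of codimension at most $2k$, on which $\|R\|\le\sqrt2$.

Let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$, so that $\Pi S=\Pi S\Pi$. Set $\hat A=\Pi S|_{\mathcal N^\perp}$, $\hat Bu=\Pi(u,0,\dots)$ and $\hat C=R|_{\mathcal N^\perp}$. Then $\sum_j\hat A^j\hat Bv_j=\Pi v$, and the error equals $R(I-\Pi)v$. ∎

## IV. Gain from Lifting under the Two Noise Bounds

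### A. The Norm-Based Bound

**Theorem 4 (Dimension-Free Bound on the Gain).** *Under Assumption 1, consider an approximate Koopman embedding of any dimension with $0<\bar e<\infty$. Let $\Lambda=L\ln\max\{1,\|A\|_2\}$. There is a lifted model $\hat{\mathcal M}$ with*
$$n_{\rm eff}\le c\,n\big(\ln\ln(L+2)+\Lambda\big),\qquad
\nu_L(\hat{\mathcal M})\le c\sqrt{m(1+\Lambda)}\;\bar\epsilon.\tag{3}$$
*In particular, for one input and $\|A\|_2\le1$, the loss is an absolute constant.*

*Proof.* Put $T=L-1$, $a=\max\{\|A\|_2,1/2\}$ and $\Gamma_t=\sum_{l<t}a^l$. Then $\|C\|_2\bar e\,\Gamma_T\le2\bar\epsilon$. Let $Rv=\sum_jA^jBv_j$.

**Estimate for one block.** For $t\le T$ and an admissible $v\in\mathcal V_t$, let $\psi(v)$ be the state at time $t$ reached from $0$ with history $v$. Unrolling Definition 2 gives $\|\Phi(\psi(v))-Rv\|_2\le\bar e\,\Gamma_t$. Comparing $v$ with $-v$ shows that $R|_{\mathcal V_t}$ has $n$-width at most $\bar e\,\Gamma_t$.

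Say that a block of ages has *level* $\sigma$ if, after imposing at most $128n$ homogeneous linear conditions, the histories supported there satisfy $\|Rv\|_2\le\sigma\|v\|_2$. Suppose $\ell$ shifts $S^{-s}$ move a block into $[0,t)$. Since $Rv=A^sRS^{-s}v$, Lemma 2 gives it the level
$$c\,\bar e\,\Gamma_t\,\ell^{-1/2}\max_sa^s.\tag{4}$$

**Recent inputs.** Let $\Theta$ be the largest integer in $[1,T]$ with $(\Theta-1)|\ln a|\le1$. Then $\mathrm e^{-1}\le a^s\le\mathrm e$ for $0\le s<\Theta$.

Put $\alpha_i=(3/2)^i-1$ and $t_i=\lfloor\Theta2^{-\alpha_i}\rfloor$ for $i\ge0$. The nonempty blocks $[t_{i+1},t_i)$ partition $[0,\Theta)$, and there are at most $c\ln\ln(L+2)$ of them. With $s=0,\dots,t_{i+1}$, estimate (4) gives the levels
$$c\,\bar e\,\frac{t_i}{\sqrt{t_{i+1}+1}}\le c\,\bar e\sqrt\Theta\,2^{-\alpha_i/4}.$$
These are summable. Under the corresponding linear conditions,
$$\|Rv\|_2\le c\,\bar e\sqrt\Theta\,\|v\|_2\quad\text{on }\mathcal V_\Theta.\tag{5}$$
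All blocks below are truncated at $T$.

**Older inputs when $a>1$ or $\Theta=T$.** Use the blocks $[l\Theta,(l+1)\Theta)$ with $l\ge1$. If any is nonempty, then $\Theta\ln a>1$, so there are at most $T/\Theta\le\Lambda$ of them.

The $\Theta$ shifts with $(l-1)\Theta<s\le l\Theta$ move block $l$ into $[0,t)$, where $t=\min\{2\Theta-1,T\}$ and $\Gamma_t\le c\Theta$. Its level is therefore $c\bar e\sqrt\Theta\,a^{l\Theta}$. By (5) and Cauchy–Schwarz, all the linear conditions together imply $\|Rv\|_2\le\|v\|_\omega$ for
$$\omega_j=c\,\bar e\sqrt{(1+\Lambda)\Theta}\;a^j.$$
Since $\Theta\max_{j<T}a^j\le\mathrm e\,\Gamma_T$, these weights satisfy
$$\sum_{j<T}\omega_j^2\le c(1+\Lambda)\,\bar e^2\,\Gamma_T^2.\tag{6}$$

**Older inputs when $a<1$ and $\Theta<T$.** Here $a^\Theta<\mathrm e^{-1}$ and $\Theta/\mathrm e\le\Gamma_T\le2\Theta$. Use the blocks $[l_i\Theta,l_{i+1}\Theta)$, where $l_0=1$ and $l_{i+1}=2l_i^2$. At most $c\ln\ln(L+2)$ are nonempty.

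With $t=T$ and $(l_i-1)\Theta<s\le l_i\Theta$, estimate (4) gives the level $c\bar e\sqrt\Theta\,\mathrm e^{-l_i}$. The series $\sum_i(1+l_{i+1})\mathrm e^{-l_i}$ converges. Hence the linear conditions imply $\|Rv\|_2\le\|v\|_\omega$ for
$$\omega_j=\frac{c\,\bar e\sqrt\Theta}{1+j/\Theta}.$$
These weights satisfy (6), and $\omega_{j+1}/\omega_j\ge\Theta/(\Theta+1)\ge\mathrm e^{-1/\Theta}>a$.

**Realization.** In both cases Lemma 3 gives a system of the order claimed in (3). By (6), it reproduces $Rv$ within $c\sqrt{m(1+\Lambda)}\,\bar e\,\Gamma_T$ for every admissible $v\in\mathcal V_T$. Multiply its output by $C$ and apply Remark 1. ∎

#### Application to the Synchronous Generator

The generator in [5] has $n=3$ and $m=1$, and its seven-dimensional embedding has $A=I+O(\Delta t)$. Fix the prediction time $L\Delta t$ and an input interval, centered at the equilibrium torque, for which Assumption 1 holds. Consider any enlarged dictionary with $\|A\|_2\le1+\lambda\Delta t$ for a fixed $\lambda$. Its size may grow arbitrarily as $\Delta t\to0$.

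Then $\Lambda$ stays bounded. By Theorem 4, the certified level $\bar\epsilon$ is attained up to a constant at forced order $O(\log\log(1/\Delta t))$, whereas a delay line has order proportional to $1/\Delta t$. The statement is asymptotic, and our constants give no useful bound at the horizon $L=14$ used in [5].

### B. Bounds Valid on All Horizons

The next result uses only the true noise level. It applies to $\bar\epsilon^{\,\rm tight}$ with $L=\infty$ whenever $\sum_l\|CA^l\|_2$ converges.

**Theorem 5 (Square-Root Bound on the Gain).** *Let Assumption 1 hold for all time, and let a lifted model of any dimension satisfy $\nu_\infty(\mathcal M)\le\nu$, where $\nu>0$. For every finite $L\ge2$ there is a lifted model $\hat{\mathcal M}$ with*
$$n_{\rm eff}\le c\,mp\,n\ln L,\qquad
\nu_L(\hat{\mathcal M})\le c\,m\sqrt{pn}\,(\ln L)^2\,\nu.\tag{7}$$

*Proof.* It suffices to approximate each scalar channel, setting the other inputs to zero. So let $m=p=1$. The plant output is bounded, so $\sum_j|h_j|<\infty$.

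Put $\varrho=\mathrm e^{-1/L}$, and let $H$ be the compact Hankel operator with entries $\varrho^{i+j}h_{i+j}$, $i,j\ge0$. For admissible $v\in\mathcal V_t$, let $\psi(v)$ be the state reached from $0$ with history $(\varrho^jv_j)$. If $\psi(v)=\psi(-v)$, the two trajectories have equal outputs when continued with zero input. Comparing their nominal outputs gives
$$|(Hv)_i|\le\varrho^i\nu\quad\text{for all }i\ge0.\tag{8}$$

**Hankel singular values.** Choose $T=2^J$ with $L\le T<2L$. For $t=1,2,4,\dots,T/2$, let $H_t$ be the block of $H$ with rows $[0,2t)$ and columns $[t,2t)$.

By (8), the first $3t$ rows of $H$, restricted to $\mathcal V_{2t}$, have $n$-width at most $\sqrt{3t}\,\nu$. Also $(HS^{-s}v)_{i+s}=(Hv)_i$. Lemma 2 with $0\le s<t$ gives $\sigma_{128n}(H_t)\le9\nu$.

Let $H_T$ consist of all rows and the columns $[T,\infty)$. By (8), $H$ has $n$-width at most $\sqrt L\,\nu$ on every $\mathcal V_t$. Apply Lemma 2 with $0\le s<T$ to finitely many columns and pass to the limit. This gives $\sigma_{128n}(H_T)\le9\nu$.

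These $J+1$ blocks occupy disjoint columns. Apart from the entry $(0,0)$, the rest of $H$ consists of $J+1$ transposed sub-blocks of them, which occupy disjoint rows. Removing the low-rank part of every block gives
$$\sigma_{k+1}(H)\le\sigma:=18\sqrt{J+1}\,\nu,\qquad k=256n(J+1).$$

By the Adamyan–Arov–Krein theorem [9], some Hankel operator of rank at most $k$ lies within $\sigma_{k+1}(H)$ of $H$. Its real part has entries $\hat C\hat A^{i+j}\hat B$ for a real system of order at most $2k$. Put $\chi_j=\varrho^jh_j-\hat C\hat A^j\hat B$ and $E=(\chi_{i+j})$, so that $\|E\|_2\le\sigma$.

Append $\sum_j\hat A^j\hat Bv_j$ to $\psi(v)$. This component vanishes whenever the enlarged map agrees at $v$ and $-v$. By (8), any $r$ rows of $E$, restricted to any $\mathcal V_t$, have $n'$-width at most $\sqrt r\,\nu$, where $n'=n+2k$.

**Peak error.** Fix $r=128n'$. For $t\ge1$, let $M_t=\sum_{t\le j<2t}|\chi_j|$, and let $w$ equal $\operatorname{sign}\chi_j$ on $[t,2t)$ and zero elsewhere. If $t\le r$, then $M_t=(Ew)_0\le\sigma\sqrt r$.

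If $t>r$, define $G_{il}=(ES^{-l}w)_i$ for $0\le i,l<t$. Its diagonal entries equal $M_t$, and $\|G\|_F\le\sigma t$. Averaging over index sets $\mathcal I$ of size $r$ yields a principal submatrix with
$$\|G_{\mathcal I}-M_tI\|_F\le r\sigma.$$

Apply Lemma 1, with $n'$ in place of $n$, to the rows $\mathcal I$ of $E$ and to $V=r^{-1/2}[S^{-l}w]_{l\in\mathcal I}$. It gives $\|(I-P)G_{\mathcal I}\|_F\le\sqrt{13}\,r\nu$ with $\operatorname{rank}P\le r/2$. Therefore
$$M_t\sqrt{r/2}\le r(\sigma+\sqrt{13}\,\nu).$$

In both cases $M_t\le c\sqrt n\,J\nu$. Summing over $t=1,2,4,\dots,T/2$ and using $|\chi_0|\le\sigma$ gives $\sum_{j<L}|\chi_j|\le c\sqrt n\,J^2\nu$. Replacing $\hat A$ by $\hat A/\varrho$ undoes the discount at the cost of a factor $\mathrm e$. Remark 1 completes the proof. ∎

### C. A Real Gain via the Tighter Bound

**Theorem 6 (Lower Bound on the Gain).** *For all integers $d\ge n\ge3$ there is a plant (1) with $n$ states and $m=p=1$, satisfying Assumption 1 for all time with $\mathcal X_0=\mathcal X$, such that:*

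*(a) any two states of $\mathcal X$ are joined by an admissible trajectory;*

*(b) it has an approximate Koopman embedding with $n_z\le5d$ and $\bar\epsilon^{\,\rm tight}\le\varepsilon:=c\,d^{3/2}/n^2$ on every horizon;*

*(c) every lifted model with $n_{\rm eff}\le d$ has $\nu_L\ge1-\varepsilon$ for all $L>5d$.*

*Proof.* See Appendix II. ∎

**Remark 2 (Sharpness and Separation of the Two Bounds).** For $d=O(n)$, the gain in Theorem 6 is at least of order $\sqrt n$. Now take $L=n^2$ with $n$ large.

If $d$ is the order in (7), the gain is at least $c\sqrt n/(\ln n)^{3/2}$. Thus the exponent of $n$ in the noise bound of Theorem 5 cannot be lowered.

If $d$ is the order in (3) with $\Lambda=1$, the plant has an embedding with $\bar\epsilon^{\,\rm tight}\le c(\ln\ln n)^{3/2}/\sqrt n$. By Theorem 4, every embedding of the same plant with $\|A\|_2^L\le\mathrm e$ has $\bar\epsilon\ge c$. Within that class, no change of coordinates or dictionary closes the gap between the two bounds in (2).

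## V. Conclusion

For fixed input and output dimensions, the number of physical states limits what an approximate Koopman embedding can add to a linear forced response of nearly the same order. The gain is at most a constant under the norm-based certificate with $\|A\|_2^L$ bounded. For certificates valid on all horizons, the largest gain is $\sqrt n$ up to logarithmic factors in the horizon.

The reduced models are measured by their true output discrepancy, which is the kind of bound used in [2]. We do not claim that they have small one-step residuals. It remains open here whether the logarithms can be removed, and whether Theorem 5 holds with $\nu_L$ in place of $\nu_\infty$.

## Appendix I: Proof of Lemma 1

The proof combines a change of density in the style of Lewis [13] with Gordon's form of Dvoretzky's theorem [14], which reads as follows. Let $|\cdot|\le b\|\cdot\|_2$ be a seminorm on $\mathbb R^N$. Let $\zeta\in\mathbb R^N$ and $G\in\mathbb R^{N\times k}$ have independent standard Gaussian entries. Then
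$$\mathbb E\min_{\|w\|_2=1}|Gw|\ge\mathbb E|\zeta|-b\sqrt k,\qquad
\mathbb E\max_{\|w\|_2=1}|Gw|\le\mathbb E|\zeta|+b\sqrt k.\tag{9}$$

**Choice of a covariance.** Restrict the target space to the range of $R$, and put $\theta=\gamma^2/(5n)$. Let $X$ maximize $\log\det(\theta I+RXR^\top)$ over $X\succeq0$ with all $X_{jj}\le1$. Define
$$\Sigma=RXR^\top,\qquad Q=R^\top(\theta I+\Sigma)^{-1}R,\qquad
\kappa=\operatorname{tr}QX=\sum_i\frac{\lambda_i(\Sigma)}{\theta+\lambda_i(\Sigma)}.$$
First-order optimality gives
$$\operatorname{tr}QX'\le\kappa\quad\text{for every feasible }X'.\tag{10}$$

The feasible set has an interior point, so semidefinite duality provides a diagonal $\Delta\succeq Q$ with $\operatorname{tr}\Delta=\kappa$. Equality must hold in $\operatorname{tr}QX\le\operatorname{tr}\Delta X\le\operatorname{tr}\Delta$. Hence $(\Delta-Q)X=0$, and $X_{jj}=1$ whenever $\Delta_{jj}>0$.

**The bound $\kappa<32n$.** Suppose $\kappa\ge32n$. Put $\mu_j=\Delta_{jj}/\kappa$ and
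$$|\xi|_1=\sum_j\mu_j|\xi_j|,\qquad|\xi|_2=\Big(\sum_j\mu_j\xi_j^2\Big)^{1/2}.$$
Since $X^{1/2}\Delta X^{1/2}=X^{1/2}QX^{1/2}\preceq I$, we have
$$|X^{1/2}\zeta|_1\le|X^{1/2}\zeta|_2\le\kappa^{-1/2}\|\zeta\|_2.$$
For Gaussian $\zeta$, the first seminorm has mean $\sqrt{2/\pi}$ and the second has mean at most one.

Apply (9) with $k=n+1$, noting that $\sqrt{(n+1)/\kappa}\le1/4$ and $\sqrt{2/\pi}-\frac14>\frac25\cdot\frac54$. For some realization of $G$, the map $\xi(w)=X^{1/2}Gw$ satisfies
$$\min_w|\xi(w)|_1>\tfrac25\max_w|\xi(w)|_2$$
on the unit sphere of $\mathbb R^{n+1}$.

Let $v(w)$ be $\xi(w)/\delta$ clipped entrywise to $[-1,1]$. This map is continuous and odd, and $v_j\xi_j\ge|\xi_j|-\delta$. For small $\delta>0$, it follows that $v^\top\Delta\xi>\frac25\kappa|\xi|_2$ on the whole sphere.

By the Borsuk–Ulam theorem, $\psi(v(w))=\psi(-v(w))$ for some $w$. There $v^\top Qv\le\gamma^2/\theta=5n$. As $\xi$ lies in the range of $X$, we have $\Delta\xi=Q\xi$, and Cauchy–Schwarz gives
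$$\tfrac25\kappa|\xi|_2<v^\top Q\xi\le\sqrt{5n}\,\sqrt\kappa\,|\xi|_2.$$
Thus $\kappa<125n/4$, a contradiction.

**The projection.** Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $\theta$. Its rank is at most $2\kappa<64n$, and $I-P\preceq2\theta(\theta I+\Sigma)^{-1}$. Applying (10) to $X'=VV^\top$ gives $\|(I-P)RV\|_F^2\le2\theta\kappa\le13\gamma^2$. ∎

## Appendix II: Proof of Theorem 6

The plant passes short filters through dead zones before delaying their outputs, so that the delay line holds a sparse vector. The advantage of sparse over linear approximation of a Euclidean ball in the maximum norm is classical [15]. The counting step follows Warren's method [16], and the use of Gaussian measure to obtain flat polynomials follows Gluskin [17].

Put $b=\lfloor n/3\rfloor$, $K=\lceil4d/b\rceil$ and $N=Kb$. Then $b\ge n/5$, $4d\le N\le5d$ and $K\le25d/n$.

**Many filters have flat blocks.** For $h\in\mathbb R^N$ and $0\le k<K$, write $h^{(k)}(z)=\sum_{j<b}h_{kb+j}z^j$. Let $\mathcal F$ be the set of $h\in[-1,1]^N$ for which the real and imaginary parts of every $h^{(k)}$ are at most $\sqrt b$ in modulus at all $8b$-th roots of unity.

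This is an intersection of $17N$ symmetric slabs, each of standard Gaussian measure above $1/2$. By Šidák's inequality [18], the measure of such an intersection is at least the product of the measures. The Gaussian density is below one, so $\operatorname{vol}\mathcal F\ge2^{-17N}$. Bernstein's inequality for polynomials gives
$$\max_{|z|=1}|h^{(k)}(z)|\le\frac{\sqrt{2b}}{1-\pi/8}\le3\sqrt b\quad\text{for }h\in\mathcal F.\tag{11}$$

**One of them is far from order $d$.** The first $N$ Markov parameters of a system of order at most $d$ satisfy a recurrence $\hat h_{j+d}=\sum_{i<d}a_i\hat h_{j+i}$. The pairs $(\hat h,a)$ form a real variety of dimension $2d\le N/2$ in $\mathbb R^{N+d}$, defined by quadratics. By [19], any $t$ polynomials of degree at most two realize at most
$$2\cdot3^{N+d-1}\sum_{j\le2d}\binom tj4^j$$
sign patterns on such a variety.

For an integer $M\ge1$, apply this to the functions $\hat h_j-l/M$ with $|l|\le M$, of which there are at most $3NM$. Clipping $\hat h$ to $[-1,1]^N$ and rounding down to multiples of $1/M$ thus produces at most $(cM)^{N/2}$ points.

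If $h\in[-1,1]^N$ and $\|h-\hat h\|_1\le N/M$, then $h$ is within $\ell^1$-distance $2N/M$ of one of these points. Each such ball has volume $(4N/M)^N/N!\le(4\mathrm e/M)^N$. For a large absolute constant $M$, the total volume is below $2^{-17N}$. We can therefore fix $h\in\mathcal F$ with
$$\|h-\hat h\|_1>N/M\quad\text{for every }\hat h\text{ of order at most }d.\tag{12}$$

**The plant.** Let $\tau=5N/\sqrt b$ and $\varphi(q)=\operatorname{sign}(q)\max\{|q|-\tau,0\}$. Index $\mathbb R^N$ from $0$, with unit vectors $\mathbf 1_i$. Let $(Zw)_i=w_{i+1}$, with last entry zero. Starting from rest, define
$$q_t^{(k)}=\sum_{j<b}h_{kb+j}u_{t-1-j},\qquad
w_{t+1}=Zw_t+\sum_{k<K}\varphi\big(q_{t+1}^{(k)}\big)\mathbf 1_{kb},\qquad
y_t=\frac MN\,w_{t,0}.$$

The number of nonzero entries of $w_t$ is at most the number of pairs $(k,t')$ with $t-N<t'\le t$ and $|q_{t'}^{(k)}|>\tau$. For each $k$, these $N$ filter outputs depend on at most $2N$ inputs. By (11) and Parseval's identity, their squares sum to at most $18bN$. Hence $w_t$ has at most $18N^2/\tau^2\le b$ nonzero entries.

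Let $F$ be a $2b\times N$ Vandermonde matrix with distinct nodes. It is injective on vectors with at most $b$ nonzero entries. Define
$$x_t=\operatorname{col}(u_{t-1},\dots,u_{t-b},Fw_t,0)\in\mathbb R^n.$$
The tuple $(u_{t-1},\dots,u_{t-b},w_t)$ depends continuously on the last $N$ inputs. Its possible values form a compact set, which this encoding maps homeomorphically onto a compact set $\mathcal X$.

The update and the output are therefore continuous functions on $\mathcal X\times\mathcal U$, and Tietze's theorem extends them to $\mathbb R^n\times\mathcal U$. The set $\mathcal X$ is invariant. Since the last $N$ inputs determine the state, (a) follows.

**The embedding.** Define $\zeta_t\in\mathbb R^N$, a continuous function of $x_t$, by
$$\zeta_{t,i}=w_{t,i}+\sum_{j=i}^{b\lceil i/b\rceil-1}h_j\,u_{t-1-j+i}.$$
The sum is empty when $b$ divides $i$. Substitution gives
$$\zeta_{t+1}=Z\zeta_t+hu_t+e_t,\qquad
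e_t=\sum_{k<K}\Big(\varphi\big(q_{t+1}^{(k)}\big)-q_{t+1}^{(k)}\Big)\mathbf 1_{kb}.$$

Let $W$ be diagonal, with entry $1$ at multiples of $b$ and entry $b$ elsewhere. Set
$$\Phi=W\zeta,\qquad A=WZW^{-1},\qquad B=Wh,\qquad C=\frac MN\mathbf 1_0^\top,\qquad D=0.$$
Since $We_t=e_t$, Definition 2 holds with $\epsilon_A=\epsilon_B=\epsilon_C=0$ and $c_0=\sqrt K\,\tau$. Moreover, $\|CA^l\|_2=M/(NW_{ll})$ for $l<N$, and $A^N=0$. On every horizon,
$$\bar\epsilon^{\,\rm tight}\le\sqrt K\,\tau\cdot\frac{2KM}{N}=\frac{10MK^{3/2}}{\sqrt b}\le\frac{c\,d^{3/2}}{n^2}.$$
This proves (b).

**Comparison with other models.** The embedding has Markov parameters $(M/N)h_j$. Take any model with $n_{\rm eff}\le d$, and write its Markov parameters as $(M/N)\hat h_j$. Start at $x_0=0$, apply $u_{N-1-j}=\operatorname{sign}(h_j-\hat h_j)$ for $j<N$, and set $u_N=0$. By (12), the two nominal outputs at time $N$ differ by more than one. The plant output is within $\varepsilon$ of the first, which proves (c). ∎
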